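# AN EXACT LAW FOR THE ACCUMULATED ERROR OF BOOTSTRAP QUANTILE ESTIMATES

Claude

*Autonomous unpublished manuscript*

Under a singular continuous distribution, the sample $q$-quantile converges faster than $n^{-1/2}$ for almost every $q$. We prove that, at almost every $q$ where the bootstrap is consistent, the logarithm of this gain is asymptotically proportional to the Cramér–von Mises error of the bootstrap, summed over the sample sizes $n$ with weights $1/n$. The relation holds with probability 1, and its constant is universal and explicit.

The proof rests on upper and lower bounds for the bootstrap error that need no smoothness. We also characterize absolute continuity through the bootstrap error, and give a singular distribution for which the nonsmoothed bootstrap is consistent whereas the kernel smoothed one, with the usual bandwidths, is not.

## 0. Introduction

Let $F_n$ be the empirical distribution function (df) of independent random variables (rv's) $X_1,\dots,X_n$ with df $F$, and let $F_n^*$ be the empirical df of $n$ draws from $F_n$. Write $Q=F^{-1}$ and fix a level $q\in(0,1)$. With $P_n$ denoting probability given the sample, put

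$$S_n(t):=P\{F_n^{-1}(q)-Q(q)\le t\},\qquad Z_n(t):=P_n\{F_n^{*-1}(q)-F_n^{-1}(q)\le t\}-S_n(t).$$

We measure the bootstrap process $Z_n$ by

$$\Delta_n:=\sup_t|Z_n(t)|\qquad\text{and}\qquad W_n:=\int Z_n^2\,dS_n .$$

Falk and Reiss (1989) showed that $n^{1/4}Z_n(n^{-1/2}t)$ converges weakly to a weighted Brownian motion if $F$ has, near $Q(q)$, a positive density that is Hölder continuous of order greater than $1/2$. Under further smoothness they found that a smoothed bootstrap is more accurate. Singh (1981) had obtained a law of the iterated logarithm for $\Delta_n$. His result and later refinements, such as Ho and Lee (2005), also assume a smooth density. Huang, Sen and Shao (1996), Knight (1998) and Sharipov and Wendler (2013) studied cases where the sample quantile has a nonnormal limit and the bootstrap fails.

We ask the inverse question. If nothing is assumed about $F$, what does the size of $Z_n$ say about it? In particular, how accurate can the bootstrap be when there is no density?

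Call $q$ *flat* if $Q$ is constant near $q$, *regular* if $0<Q'(q)<\infty$, and *singular* if $q$ is not flat and $Q'(q)=0$. Almost every level is of one of these kinds. The Lebesgue measures of the three sets are the masses of the discrete, absolutely continuous and singular continuous parts of $F$, because $q$ is regular exactly when $0<F'(Q(q))<\infty$. For nonflat $q$ define

$$h_n:=\Big(\frac{q(1-q)}n\Big)^{1/2},\qquad a(h):=\frac{Q(q+h)-Q(q-h)}2,\qquad \ell(h):=\log\frac h{a(h)}. \tag{0.1}$$

We call the bootstrap *consistent* at $q$ if $\Delta_n\to0$ in probability. At a nonflat level this forces the sample quantile to be asymptotically normal with scale $a(h_n)=h_ne^{-\ell(h_n)}$. Thus $\ell(h_n)$ is the logarithm of the gain over the usual rate, and it tends to infinity at singular levels.

Our main result, Theorem 2.1, states that at almost every singular level where the bootstrap is consistent, with probability 1,

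$$\sum_{n\le N}\frac{W_n}{n}\sim\kappa\,\ell(h_N),\qquad \kappa:=\frac{2\log(256/27)}{3\sqrt3\,\pi}=0.2755\ldots. \tag{0.2}$$

The constant depends neither on $F$ nor on $q$. Section 1 contains the bounds on which the proof is based. Section 3 gives an example, in which smoothing destroys consistency.

Several tools come from harmonic analysis. The numbers $\beta$ below are a version of those of Jones (1990). Square functions were related to absolute continuity by Carleson (1967), Fefferman, Kenig and Pipher (1991) and Orponen (2019). González and Nicolau (2004) related them to the growth of the averages of a measure, and the dyadic relation (2.4) is of that type. The idea that logarithmic averages of blow-ups are shift invariant at almost every point is taken from Mörters and Preiss (1998). To our knowledge, neither the connection with the bootstrap nor the law (0.2) has appeared in the literature.

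## 1. Bounds for the bootstrap quantile process without smoothness

We measure the deviation of $Q$ from linearity near $q$ by

$$\beta(h):=\min_{s\ge0}\ \sup_{|y|\le h}\frac{|s(Q(q+y)-Q(q))-y|}{h},\qquad b(h):=\sup_{r\ge h}\frac hr\,\beta(r), \tag{1.1}$$

where $\beta(h):=1$ for $h\ge\min(q,1-q)$. Then $0\le\beta\le b\le1$, the function $h\beta(h)$ is nondecreasing, and $\beta\equiv1$ at flat levels. In this section $c,C$ are positive constants depending at most on $q$.

**1.2 THEOREM.** *There are $c,C,n_0$, depending only on $q$, such that for every df $F$ for which $q$ is not flat and all $n\ge n_0$,*

$$c\,\{n^{-1/4}+\beta(h_n)\}\le E\Delta_n\le(E\Delta_n^2)^{1/2}\le C\,\{n^{-1/4}+b(h_n)\}.$$

We may take $X_i=Q(U_i)$ with independent uniform rv's $U_i$, whose empirical df is denoted by $G_n$. Let $V_n:=G_n^{-1}(q)$ have df $H_n$, and put $\zeta_n:=(V_n-q)/h_n$. Then $F_n^{-1}(q)=Q(V_n)$. By Reiss (1974),

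$$\sup_v|H_n(v)-\Phi((v-q)/h_n)|\le Cn^{-1/2}, \tag{1.3}$$

where $\Phi$ is the standard normal df. By Stirling's formula the density of $\zeta_n$ tends to $\varphi=\Phi'$ locally uniformly. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, each moment of $\zeta_n$ is bounded in $n$.

For $h>0$ and $q+hu\in(0,1)$ put

$$L_u(t):=\Phi\Big(\frac{F(Q(q+hu)+t)-q-hu}{h}\Big),\qquad \rho_h(u):=\sup_t|L_u(t)-L_0(t)|.$$

Whenever $q+h(u+x)\in(0,1)$,

$$Q(q+h(u+x))-Q(q+hu)\le t\iff\Phi(x)\le L_u(t). \tag{1.4}$$

We need three lemmas. The first removes the empirical process.

**1.5 LEMMA.** *With $h=h_n$, the rv $R_n:=\sup_t|Z_n(t)-L_{\zeta_n}(t)+L_0(t)|$ satisfies $ER_n^2\le Cn^{-1/2}$.*

PROOF. We have

$$Z_n(t)=H_n(G_n(F(Q(V_n)+t)))-H_n(F(Q(q)+t)).$$

Put $D(v):=G_n(v)-G_n(q)-v+q$ and $B_n:=\sup_{0\le v\le1}|D(v)|/(h+|v-q|)$. For $r\ge h$,

$$E\sup_{|v-q|\le r}D(v)^4\le C(r/n)^2.$$

This follows by conditioning on the number of $U_i$ in the interval and using the DKW inequality and binomial moments. Summation over $r=2^jh$ gives $EB_n^4\le C/n$.

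Let $x=(v-V_n)/h$ and $y=(G_n(v)-q)/h$. Since $|G_n(V_n)-q|\le1/n$,

$$|y-x|\le B_n(2+2|\zeta_n|+|x|)+(nh)^{-1}.$$

In general, $|y-x|\le\varepsilon(1+|x|)$ implies $|\Phi(y)-\Phi(x)|\le C\varepsilon$. Hence (1.3) yields $R_n\le C\{B_n(1+|\zeta_n|)+n^{-1/2}\}$, and the Cauchy–Schwarz inequality applies. □

**1.6 LEMMA.** *We have $\rho_h(u)\le Cb(h)(1+u^2)$.*

PROOF. Write $b=b(h)$. We may assume that $b(1+u^2)$ is smaller than a fixed small constant. Let $s_j$ be a minimizer in the definition of $\beta(2^jh)$, and note that $\beta(2^jh)\le2^jb$. Evaluation at $y=2^jh$ gives $|\log(s_{j+1}/s_j)|\le C2^jb$ if $2^{j+1}b\le1/4$. Hence $s_0/s_j=1+O(2^jb)$ for $2^jb\le1/4$. It follows that $g(x):=s_0(Q(q+hx)-Q(q))/h$ satisfies

$$|g(x)-x|\le Cb(1+x^2),\qquad |x|\le1/(8b).$$

Put $g_u(x):=g(u+x)-g(u)$. For a suitable $\varepsilon=Cb(1+u^2)$ we obtain $|g_u(x)-x|\le\varepsilon(1+x^2)$ on $|x|\le\varepsilon^{-1/2}$. If $|t|\le\varepsilon^{-1/2}/2$ and $\delta=4\varepsilon(1+t^2)$, then $g_u(t-\delta)<t<g_u(t+\delta)$. By (1.4), $|L_u(ht/s_0)-\Phi(t)|\le C\varepsilon$. Monotonicity extends this bound to all $t$, and it also holds for $L_0$. □

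The third lemma is the converse step. If the laws $L_u$ nearly agree for most $u$, then $Q$ is nearly linear, with no loss in the order of the error.

**1.7 LEMMA.** *Let $q$ be nonflat and $7h<\min(q,1-q)$. If $A:=\{u\in[-3,3]:\rho_h(u)\le\varepsilon\}$ has Lebesgue measure at least $5$, then $\beta(h)\le C\varepsilon$.*

PROOF. Put $g(x):=Q(q+hx)$, $D:=g(1)-g(-1)>0$ and $\delta:=2\varepsilon/\varphi(7)$. We may assume $\delta\le1/2$. If $|d|\le3$, the sets $A$ and $A-d$ intersect, so there is $u$ with $u,u+d\in A$. Since $\sup|L_u-L_{u+d}|\le2\varepsilon$, (1.4) gives, for $|y|\le3$,

$$g(y+d-\delta)-g(u+d)\le g(y)-g(u)\le g(y+d+\delta)-g(u+d).$$

By subtraction,

$$g(y)-g(x)\le g(y+d+\delta)-g(x+d-\delta),\qquad -3\le x\le y\le3,\quad|d|\le3. \tag{1.8}$$

In particular, $g(z+\frac12)-g(z-\frac12)\le D$ for $|z|\le5/2$. Integrating (1.8) over $|d|\le1/2$ we find, for $-2\le x\le y\le2$,

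$$g(y)-g(x)\le\int_{x-\delta}^{y+\delta}\{g(z+\tfrac12)-g(z-\tfrac12)\}\,dz\le(y-x+2\delta)D.$$

Inserting this into the right-hand side of (1.8) gives

$$|g(x+d)-2g(x)+g(x-d)|\le6\delta D,\qquad x\pm d\in[-1,1].$$

The function $e(x):=g(x)-g(-1)-D(x+1)/2$ has the same second differences and vanishes at $\pm1$. The choice $d=1-|x|$ yields $2|e(x)|\le\sup_{[-1,1]}|e|+6\delta D$. Thus $\sup_{[-1,1]}|e|\le6\delta D$, and $s=2h/D$ in (1.1) shows that $\beta(h)\le24\delta$. □

PROOF OF THEOREM 1.2. Let $h=h_n$. Lemmas 1.5 and 1.6 give the upper bound. By Lemma 1.7, $\rho_h(u)\ge c\beta(h)$ on a subset of $[-3,3]$ of measure at least 1. The density of $\zeta_n$ is bounded below there for large $n$, so

$$E\Delta_n\ge c\beta(h)-Cn^{-1/4}.$$

It therefore suffices to prove $E\Delta_n\ge cn^{-1/4}$ when $\beta(h)<1/4$.

In that case $Q(q+h)>Q(q+h/2)$, so $v_1:=F(Q(q+h/2))$ lies in $[q+h/2,q+h)$. Condition on $V_n=v\in[q-h,q]$ and take $t=Q(q+h/2)-Q(v)$. Then $Z_n(t)$ equals $H_n(G_n(v_1))$ minus a constant. Moreover, $nG_n(v_1)-\lceil nq\rceil$ is binomial with parameters $n-\lceil nq\rceil$ and $(v_1-v)/(1-v)$.

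Hence $(G_n(v_1)-q)/h$ has bounded mean and a standard deviation of exact order $n^{-1/4}$. By the Berry–Esseen theorem, it lies between one and two standard deviations above its mean with probability at least $c$, and likewise below. By (1.3), $E(\Delta_n\mid V_n=v)\ge cn^{-1/4}$. Finally, $P\{q-h\le V_n\le q\}\ge c$. □

For nonflat $q$ put

$$e_h(y):=\frac{Q(q+hy)-Q(q)}{a(h)}-y .$$

**1.9 COROLLARY.** *Let $q$ be nonflat.*

(i) *The bootstrap is consistent at $q$ if and only if $\beta(h)\to0$ as $h\to0$. In that case $e_h\to0$ locally uniformly, and $(F_n^{-1}(q)-Q(q))/a(h_n)$ is asymptotically standard normal.*

(ii) *Let $0<\delta\le1/2$. Then $E\Delta_n=O(n^{-\delta/2})$ if and only if $F(Q(q)+x)=q+fx+O(|x|^{1+\delta})$ for some $f>0$.*

PROOF. The equivalence in (i) follows from Theorem 1.2 and the monotonicity of $h\beta(h)$. If $\beta\to0$, then (1.1) gives $\sup_{|y|\le T}|e_h(y)|=O(\beta(Th))$ for $T\ge1$. The standardized quantile equals $\zeta_n+e_{h_n}(\zeta_n)$.

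The rate in (ii) is likewise equivalent to $\beta(h)=O(h^\delta)$. Under this condition the minimizers $s(h)$ in (1.1) satisfy $\log(s(h')/s(h))=O(h^\delta)$ for $h\le h'\le2h$. Hence $s(h)=f+O(h^\delta)$ with $f>0$, and

$$f\,(Q(q+y)-Q(q))=y+O(|y|^{1+\delta}).$$

This expansion conversely implies $\beta(h)=O(h^\delta)$, and it is equivalent to the stated expansion of $F$. □

Thus the rate $n^{-1/4}$ of Falk and Reiss cannot be improved at any nonflat level, and it is attained exactly when $F$ is linear, with positive slope, up to $O(|x|^{3/2})$.

## 2. Almost sure convergence of the accumulated bootstrap error

We now let the level vary. "Almost every" refers to Lebesgue measure.

**2.1 THEOREM.** *Let $F$ be any df. For almost every singular level $q$ at which the bootstrap is consistent, with probability 1,*

$$\lim_{N\to\infty}\frac1{\ell(h_N)}\sum_{n\le N}\frac{W_n}n=\frac{2\log(256/27)}{3\sqrt3\,\pi},$$

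*and $\sum_{n\le N}\Delta_n^2/n$ is of exact order $\ell(h_N)$.*

The constant is universal because the functions $e_h$, averaged over scales, have a universal covariance. Call a finite sum $w=\sum_jw_j\delta_{y_j}$ a *contrast* if $\sum w_j=\sum w_jy_j=0$. Write $w(g):=\sum w_jg(y_j)$ and $\hat w(\omega):=\sum w_je^{i\omega y_j}$. The symbol $\int_\varepsilon$ denotes integration from $\varepsilon$ to a small fixed upper limit, whose value is immaterial.

**2.2 PROPOSITION.** *For almost every $q$ with $\beta(h)\to0$, the following holds as $\varepsilon\to0$.*

(i) *For each $T\ge1$ there is a function $\eta(h)\to0$, constant on each interval $(2^{-k-1},2^{-k}]$, such that $\int_\varepsilon\eta(h)^2\,dh/h=O(1+|\ell(\varepsilon)|)$ and, for small $h$,*

$$|e_h(x)-e_h(y)|\le\eta(h)\{|x-y|^{1/4}+\eta(h)^{1/3}\},\qquad |x|,|y|\le T.$$

*In particular, $\int_\varepsilon\beta(h)^2\,dh/h=O(1+|\ell(\varepsilon)|)$.*

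(ii) *If $q$ is singular, then for every contrast $w$,*

$$\Gamma_\varepsilon(w):=\frac1{\ell(\varepsilon)}\int_\varepsilon w(e_h)^2\,\frac{dh}h\longrightarrow2\int_0^\infty|\hat w(\omega)|^2\,\frac{d\omega}{\omega^3}.$$

The proposition is local. In proving it we may therefore make $Q$ constant on each side of a compact subinterval of $(0,1)$ and regard it as a bounded monotone function on $\mathbb R$.

For $I=[x,y)$ let $\nu(I):=Q(y)-Q(x)$. With $I_-,I_+$ the left and right halves of $I$, put

$$d(I):=\frac{\nu(I_+)-\nu(I_-)}{\nu(I)},\qquad \gamma(I)^2:=\sum_{j\ge0}2^{-3j/2}\sum_{J\in\mathcal D_j(I)}d(J)^2 .$$

Here $\mathcal D_j(I)$ is the partition of $I$ into $2^j$ equal intervals, and $d(I):=1$ if $\nu(I)=0$. Note that $|d|\le1$ and $\gamma\le2$.

**2.3 LEMMA.** *If $\nu(I)>0$, then for $x<y$ in the closure of $I$,*

$$\Big|\frac{Q(y)-Q(x)}{\nu(I)}-\frac{y-x}{|I|}\Big|\le C\gamma(I)\Big\{\Big(\frac{y-x}{|I|}\Big)^{1/4}+\gamma(I)^{1/3}\Big\},$$

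*with an absolute constant $C$.*

PROOF. We may assume $|I|=\nu(I)=1$ and $0<\gamma:=\gamma(I)\le1/2$. For $J\in\mathcal D_j(I)$ we have $|d(J)|\le\gamma2^{3j/4}$. Let $m$ be the largest integer with $\gamma2^{3m/4}\le1/2$, and let $Q_j$ interpolate $Q$ linearly on the intervals of $\mathcal D_j(I)$.

The slopes of $Q_j$ are products of factors $1\pm d(J)$, one for each earlier generation, so they are bounded by $C$ for $j\le m$. Hence $Q_{j+1}-Q_j$ has slopes $O(\gamma2^{3j/4})$ and supremum norm $O(\gamma2^{-j/4})$. The increment of $Q_m-Q_0$ over $[x,y]$ is therefore bounded in modulus by

$$C\gamma\sum_j\min\{(y-x)2^{3j/4},2^{-j/4}\}\le C\gamma(y-x)^{1/4}.$$

By monotonicity, $|Q-Q_m|\le C2^{-m}\le C\gamma^{4/3}$. □

PROOF OF PROPOSITION 2.2. For $\tau\in\mathbb R/\mathbb Z$ and $\lambda\in[1,2)$, consider the grid whose $k$th generation consists of the intervals $\lambda[\tau+i2^{-k},\tau+(i+1)2^{-k})$, $i\in\mathbb Z$. Averages over grids are taken with respect to $d\tau\,d\lambda/(\lambda\log2)$. Let $I_k=I_k(q)$ be the interval of generation $k$ containing $q$, and put

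$$d_k:=d(I_k),\qquad\gamma_k:=\gamma(I_k),\qquad A_K:=\sum_{k<K}\gamma_k^2 .$$

Suppose that $\beta(h)\to0$ at $q$. By (1.1), $|d(J)|\le C2^j\beta(2^{1-k})$ for $J\in\mathcal D_j(I_k)$ and large $k$. Hence $d_k\to0$ and $\gamma_k\to0$. Also $\ell(rh)-\ell(h)\to0$ locally uniformly in $r>0$, since $e_h\to0$.

We first show that, for each grid and almost every such $q$,

$$\ell(2^{-K})=(\tfrac12+o(1))\sum_{k<K}d_k^2+O(1),\qquad A_K=O(1+|\ell(2^{-K})|). \tag{2.4}$$

PROOF OF (2.4). Regard $q$ as uniformly distributed on an interval of generation 0, and let $\mathcal F_k$ be generated by $I_k$. A square integrable martingale converges almost surely where its predictable variation stays bounded, and is of smaller order than that variation elsewhere [Williams (1991), Sections 12.13–12.14]. So a martingale whose differences have conditional variances $O(\gamma_k^2)$ is $o(A_K)+O(1)$.

By definition,

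$$\gamma_k^2=d_k^2+2^{-1/2}E(\gamma_{k+1}^2\mid\mathcal F_k).$$

The differences $\gamma_{k+1}^2-E(\gamma_{k+1}^2\mid\mathcal F_k)$ are thus $O(\gamma_k^2)$, and summation gives

$$\sum_{k<K}d_k^2=(1-2^{-1/2}+o(1))A_K+O(1).$$

The slopes $M_k:=\nu(I_k)/|I_k|$ satisfy $M_{k+1}=M_k(1+r_kd_k)$, where $r_k=\pm1$ is a fair sign independent of $\mathcal F_k$. Since $\sum_{k<K}r_kd_k=o(A_K)+O(1)$ and $d_k\to0$, expansion of the logarithm yields

$$-\log M_K=(\tfrac12+o(1))\sum_{k<K}d_k^2+O(1).$$

Finally, $-\log M_K=\ell(2^{-K})+o(1)$ because $e_h\to0$. □

PROOF OF (i). By Fubini's theorem, for almost every $q$ under consideration, (2.4) holds for almost every grid. Choose two such grids of the form $(\tau,\lambda)$ and $(\tau+\frac13,\lambda)$. Their endpoints of generation $k$ are at least $2^{-k}/3$ apart.

Fix $m$ with $2^m\ge8T$. For $h\in(2^{-k-1},2^{-k}]$, the interval $[q-Th,q+Th]$ is contained in $I=I_{k-m}$ for one of the two grids. Lemma 2.3 at the points $q\pm h$ gives $a(h)=(1+O(\gamma(I)))\,h\nu(I)/|I|$. A second application gives the asserted inequality, with $\eta(h)$ a constant multiple of the sum of the two values of $\gamma_{k-m}$. The integral bound follows from (2.4), and $\beta(h)\le\sup_{|y|\le1}|e_h(y)|\le2\eta(h)$. □

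For (ii), call a contrast rational if its weights and locations are rational. Let $w^z$ be the translate of $w$ by $z$, and let $w_\circ:=\delta_{-1}-2\delta_0+\delta_1$. We claim that for almost every singular $q$ with $\beta\to0$,

$$\Gamma_\varepsilon(w^z)-\Gamma_\varepsilon(w)\to0\quad\text{for all rational }w\text{ and }z, \tag{2.5}$$

$$\frac12\int_{-1}^1\Gamma_\varepsilon(w_\circ^z)\,dz\to8\log2. \tag{2.6}$$

PROOF OF (2.5). Fix $w$, $z$ and $T>\max(|z|,\max_j|y_j|)$. Constants may depend on these. For $|I|/(8T)\le h\le|I|/(4T)$ define

$$p(I,x,h):=\frac{\mathbf 1\{[x-Th,x+Th]\subset I\}}{1-2Th/|I|}\Big(\frac{|I|}{h\,\nu(I)}\sum_jw_jQ(x+hy_j)\Big)^2,$$

with $p:=0$ if $\nu(I)=0$, and put

$$Y_k(q):=\int_{|I_k|/(8T)}^{|I_k|/(4T)}\{p(I_k,q+zh,h)-p(I_k,q,h)\}\,\frac{dh}h .$$

Since $|z|<T$, the two terms have the same integral over $q\in I_k$. Thus $E(Y_k\mid\mathcal F_k)=0$. Lemma 2.3 gives $|Y_k|\le C\gamma_k^2$.

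If $q$ moves within $I_k$ by at most $2^{-m}|I_k|$, each indicator changes only on a set of $h$ of logarithmic measure $O(2^{-m})$. Applying Lemma 2.3 to the squared factor as well, we obtain

$$|Y_k-E(Y_k\mid\mathcal F_{k+m})|\le C\gamma_k^2(2^{-m/4}+\gamma_k^{1/3}).$$

For $k$ in a fixed residue class modulo $m$, the rv's $E(Y_k\mid\mathcal F_{k+m})$ are martingale differences with conditional variances $O(\gamma_k^2)$. Their sum over $k<K$ is therefore $o(A_K)+O(1)$. Let $K\to\infty$ and then $m\to\infty$. By (2.4),

$$\ell(2^{-K})^{-1}\sum_{k<K}Y_k(q)\to0$$

for each grid and almost every singular $q$ with $\beta\to0$. Hence, for almost every such $q$, it holds for almost every grid.

Now fix $q$ and average over the grids. By (1.1), $|Y_k(q)|\le C\beta(2^{1-k})^2$ for large $k$, uniformly in the grid. So (i) allows us to use bounded convergence. Given $\lambda$, the position of $q$ in $I_k$ is uniform, and each indicator has mean $1-2Th/|I_k|$. Moreover, $h\nu(I_k)/|I_k|=(1+o(1))a(h)$ uniformly. The two terms in the integrand of $Y_k$ thus have means $(1+o(1))w^z(e_h)^2$ and $(1+o(1))w(e_h)^2$. The ranges of integration for successive $k$ are adjacent, and (2.5) follows. □

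PROOF OF (2.6). The interval $I_k$ has half-length $h=\lambda2^{-k-1}$ and midpoint $q+zh$, where $z$ is uniform on $(-1,1)$ given $\lambda$. Uniformly in the grid,

$$d_k=(\tfrac12+o(1))\,w_\circ^z(e_h)=O(\beta(2^{1-k})).$$

Averaging the first relation in (2.4) over the grids, again by bounded convergence, we get

$$\ell(\varepsilon)\sim\frac1{8\log2}\int_\varepsilon\frac12\int_{-1}^1w_\circ^z(e_h)^2\,dz\,\frac{dh}h .\qquad\square$$

PROOF OF (ii). By (i), $\Gamma_\varepsilon(w)$ is bounded as $\varepsilon\to0$, uniformly over contrasts with bounded support and bounded total variation. Also by (i), for contrasts $w,w'$ supported in $[-T,T]$,

$$\limsup_{\varepsilon\to0}\Gamma_\varepsilon(w-w')^{1/2}\le C_T\sum_j\big(|w_j-w_j'|+|w_j|\,|y_j-y_j'|^{1/4}\big).$$

Rational contrasts are dense in this sense. Hence every sequence $\varepsilon\to0$ has a subsequence along which $\Gamma_\varepsilon(w)$ converges for all contrasts. The limit $\Gamma$ is a nonnegative quadratic form, continuous in the weights and locations. It is translation invariant by (2.5).

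The spectral theorem for processes with stationary second-order increments [Matheron (1973)] states that every such form has a unique representation

$$\Gamma(w)=\int_{(0,\infty)}|\hat w(\omega)|^2\,\mu(d\omega)+c_0\Big(\sum_jw_jy_j^2\Big)^2,$$

with $c_0\ge0$ and $\int\min(\omega^4,1)\,\mu(d\omega)<\infty$.

For the dilate $w_{[r]}:=\sum w_j\delta_{ry_j}$, $r>0$, we have

$$w_{[r]}(e_h)=\frac{a(rh)}{a(h)}\,w(e_{rh}),\qquad\frac{a(rh)}{a(h)}\to r. \tag{2.7}$$

Thus $\Gamma(w_{[r]})=r^2\Gamma(w)$. Uniqueness forces $c_0=0$ and $\mu(d\omega)=c_1\omega^{-3}d\omega$. Finally, (2.6) gives

$$8\log2=\Gamma(w_\circ)=c_1\int_0^\infty16\sin^4(\omega/2)\,\omega^{-3}\,d\omega=4c_1\log2 .$$

So $c_1=2$ for every subsequence, which proves Proposition 2.2. □

The next lemma converts expectations into almost sure statements. Its correlation bound is obtained as in Dembo, Kagan and Shepp (2001).

**2.8 LEMMA.** *Let $Y_n\in[0,1]$ be a symmetric function of $X_1,\dots,X_n$. If $s_N:=\sum_{n\le N}EY_n/n\to\infty$, then $\sum_{n\le N}Y_n/n\sim s_N$ with probability 1.*

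PROOF. Hoeffding's decomposition gives $\operatorname{Var}E(Y_n\mid X_1,\dots,X_m)\le(m/n)\operatorname{Var}Y_n$ for $m\le n$. Hence

$$|\operatorname{Cov}(Y_m,Y_n)|\le(m/n)^{1/2}(EY_m+EY_n)/2,$$

and the variance of $\sum_{n\le N}Y_n/n$ is $O(s_N)$. Choose $N_j$ with $j^2\le s_{N_j}\le j^2+1$. Chebyshev's inequality and the Borel–Cantelli lemma prove the assertion along $N_j$, and monotonicity extends it to all $N$. □

PROOF OF THEOREM 2.1. By Corollary 1.9, $\beta(h)\to0$, so we may assume the conclusions of Proposition 2.2. Since $b(h)\le4\sup_{j\ge0}2^{-j}\beta(2^jh)$ and $b(h)/h$ is nonincreasing,

$$\sum_{n\le N}\frac{b(h_n)^2}n\le C\Big(1+\int_{h_N}^1\beta(h)^2\,\frac{dh}h\Big)=O(1+|\ell(h_N)|). \tag{2.9}$$

Let $h=h_n$, and let $D(u,x)$ be the value of $L_u-L_0$ at $t=Q(q+hx)-Q(q)$. If $\zeta_n'$ is an independent copy of $\zeta_n$, then $Q(q+h\zeta_n')-Q(q)$ has df $S_n$. By Lemma 1.5,

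$$EW_n=ED(\zeta_n,\zeta_n')^2+O(n^{-1/4}).$$

Fix $T\ge1$. By Lemma 1.6, the event $\max(|\zeta_n|,|\zeta_n'|)>T$ contributes at most $Cb(h)^2/T$, where $C$ does not depend on $T$.

Now let $|u|,|x|\le T$, take $\eta=\eta(h)$ from Proposition 2.2(i) for $[-3T,3T]$, and put

$$w_{u,x}:=\delta_{u+x}-\delta_u-\delta_x+\delta_0 .$$

By (1.4), $L_u(t)=\Phi(z_u)$, where $z\le z_u$ is equivalent to

$$z-x+w_{u,x}(e_h)\le e_h(u+x)-e_h(u+z).$$

Here $w_{u,x}(e_h)=O(\eta)$, and for $z-x=O(\eta)$ the right-hand side is $O(\eta^{5/4})$. Therefore $z_u=x-w_{u,x}(e_h)+O(\eta^{5/4})$. Since $w_{0,x}=0$,

$$D(u,x)=-\varphi(x)\,w_{u,x}(e_h)+O(\eta^{5/4})$$

uniformly for $|u|,|x|\le T$. Define

$$\Psi_T(h):=\int_{-T}^T\!\int_{-T}^Tw_{u,x}(e_h)^2\,\varphi(u)\varphi(x)^3\,du\,dx .$$

The locally uniform convergence of the density of $\zeta_n$ gives

$$|EW_n-\Psi_T(h_n)|\le Cb(h_n)^2/T+o(\eta(h_n)^2)+O(n^{-1/4}). \tag{2.10}$$

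By (2.7) and Proposition 2.2(i), $\Psi_T(h)=\Psi_T(h_n)+o(\eta(h_n)^2)$ uniformly on $[h_{n+1},h_n]$. This interval has logarithmic length $1/(2n)+O(n^{-2})$. Hence

$$\sum_{n\le N}\frac{\Psi_T(h_n)}n=2\int_{h_N}\Psi_T(h)\,\frac{dh}h+o(\ell(h_N)),$$

where finitely many initial terms are ignored. Divide by $\ell(h_N)$ and apply Proposition 2.2(ii) with bounded convergence in $(u,x)$. Then let $T\to\infty$, using (2.9) and (2.10). Since $|\hat w_{u,x}(\omega)|^2=4(1-\cos\omega u)(1-\cos\omega x)$, we arrive at

$$\begin{aligned}
\lim_{N\to\infty}\frac1{\ell(h_N)}\sum_{n\le N}\frac{EW_n}n
&=16\int_0^\infty\!\!\iint(1-\cos\omega u)(1-\cos\omega x)\,\varphi(u)\varphi(x)^3\,du\,dx\,\frac{d\omega}{\omega^3}\\
&=\frac8{\sqrt3\,\pi}\int_0^\infty(1-e^{-\omega^2/2})(1-e^{-\omega^2/6})\,\frac{d\omega}{\omega^3}\\
&=\frac4{\sqrt3\,\pi}\Big(\frac23\log\frac23+\frac12\log2+\frac16\log6\Big)=\kappa .
\end{aligned}$$

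Lemma 2.8 now proves the first assertion. The second follows from $W_n\le\Delta_n^2$, Theorem 1.2, (2.9) and Lemma 2.8. □

The following consequence needs no consistency assumption.

**2.11 COROLLARY.** *Let $F$ be any df. For almost every $q$, with probability 1, the series $\sum_n\Delta_n^2/n$ diverges if $q$ is singular and converges otherwise. In particular, a continuous df is absolutely continuous if and only if the series converges with probability 1 at almost every level.*

PROOF. At a flat level, $E\Delta_n$ is exponentially small. Indeed, by the DKW inequality, outside an event of exponentially small probability both laws put all but an exponentially small mass on 0.

At a regular level, $\beta\to0$ and $\ell$ is bounded near 0. The bound (2.9) uses only Proposition 2.2(i), so Theorem 1.2 gives $\sum E\Delta_n^2/n<\infty$ for almost every regular $q$.

Singular levels with $\beta\to0$ are covered by Theorem 2.1. If instead $\limsup\beta>0$, then $\sum\beta(h_n)^2/n=\infty$, because $\beta(r)\ge\beta(h)/2$ for $h\le r\le2h$. Theorem 1.2 and Lemma 2.8 then give divergence. □

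## 3. Failure of a smoothed bootstrap quantile estimate

We show that Theorem 2.1 can apply at almost every level. Let $c_j:=j^{-1/4}/2$ and let $\nu$ be the Riesz product

$$\nu(du)=\prod_{j\ge1}\big(1+c_j\cos(2\pi4^ju)\big)\,du$$

on $[0,1]$, understood as a weak limit [Zygmund (1959), Chapter V]. Let $F$ have the quantile function $Q(u)=\nu[0,u)$.

Let $\hat F_n$ be the kernel estimator of $F$ with bandwidth $\alpha_n$, based on a bounded probability density supported in $[-1,1]$. Resampling from $\hat F_n$ estimates $S_n(t)$ by

$$\hat S_n(t):=H_n\big(\hat F_n(\hat F_n^{-1}(q)+t)\big).$$

**3.1 THEOREM.** *The df $F$ is continuous and singular, and the following holds.*

(i) *For every $q$, $E\Delta_n=O((\log n)^{-1/4})$.*

(ii) *For almost every $q$, $\sum_{n\le N}W_n/n\sim(\kappa/16)(\log_2N)^{1/2}$ with probability 1.*

(iii) *Suppose that $\alpha_n\to0$ and $\alpha_n\ge n^{-\theta}$ for some $\theta<1/2$ and all large $n$. Then for almost every $q$ and every $x$, $\hat S_n(xa(h_n))\to1/2$ in probability, whereas $S_n(xa(h_n))\to\Phi(x)$.*

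The bandwidths in (iii) include all those admitted by Falk and Reiss (1989).

PROOF. Write $\nu=\Pi_k\nu_k$, where $\Pi_k$ is the product over $j<k$ and $\nu_k$ is the remaining Riesz product. Then $|(\log\Pi_k)'|\le Cc_k4^k$. Termwise integration of the Fourier series of $\nu_k$ gives

$$|\nu_k[0,u)-u|\le C\sum_{j\ge k}4^{-j}c_j\prod_{k\le i<j}(1+c_i)\le Cc_k4^{-k}.$$

Consequently, for large $k$,

$$Q(q+y)-Q(q)=\Pi_k(q)\{y+O(c_k4^{-k})\},\qquad|y|\le4^{1-k}. \tag{3.2}$$

So $Q$ is continuous and strictly increasing, and $\beta(h)=O(|\log h|^{-1/4})$. Theorem 1.2 gives (i).

By (3.2), $\ell(h)=-\log\Pi_k(q)+o(1)$ for $4^{-k}<h\le4^{1-k}$, and

$$-\log\Pi_k(q)=\sum_{j<k}\Big\{\frac{c_j^2}4-c_j\cos(2\pi4^jq)+\frac{c_j^2}4\cos(4\pi4^jq)+O(c_j^3)\Big\}.$$

A lacunary series with square summable coefficients converges almost everywhere [Zygmund (1959), Chapter V]. By Kronecker's lemma, both trigonometric sums are $o(k^{1/2})$ for almost every $q$. For these $q$,

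$$\ell(h)\sim\tfrac18\big(\log_4(1/h)\big)^{1/2}. \tag{3.3}$$

Thus almost every level is singular, and Theorem 2.1 gives (ii).

For (iii), the limit of $S_n$ comes from Corollary 1.9. Put $\xi=Q(q)$ and define $r_n$ by $a(r_n)=6\alpha_n$. For large $n$ we have $r_n\ge\alpha_n$ and, since $e_h\to0$,

$$F(\xi+5\alpha_n)-F(\xi-5\alpha_n)\le2r_n=12\alpha_ne^{\ell(r_n)}.$$

As $\sup|F_n-F|=o_P(\alpha_n)$, the density of $\hat F_n$ is $O_P(e^{\ell(r_n)})$ uniformly on $[\xi-3\alpha_n,\xi+3\alpha_n]$. Furthermore, $|\hat F_n^{-1}(q)-F_n^{-1}(q)|\le\alpha_n$, $F_n^{-1}(q)-\xi=o_P(\alpha_n)$ and $a(h_n)=o(\alpha_n)$. Hence

$$h_n^{-1}\big|\hat F_n(\hat F_n^{-1}(q)+xa(h_n))-q\big|=O_P\big(e^{\ell(r_n)-\ell(h_n)}\big).$$

By (3.3), $\limsup\ell(r_n)/\ell(h_n)\le(2\theta)^{1/2}<1$. So the right-hand side is $o_P(1)$, and (1.3) proves (iii). □

## Final remark

Neither restriction in Theorem 2.1 can be dropped. If $Q(q+y)-Q(q)=y/\log(1/|y|)$ near $y=0$, then $q$ is singular and $\beta(h)=O(1/|\log h|)$. The bootstrap is consistent and $\sum W_n/n$ converges, so exceptional levels do occur.

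Consistency is needed because $\sum_{n\le N}W_n/n\le1+\log N$ always holds. For the symmetric Cantor distribution of dimension $\delta$ one has $\ell(h_N)\sim\frac12(\delta^{-1}-1)\log N$ at almost every level, and (0.2) fails when $\delta$ is small.
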